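# The Moment Problem for Regular Distributions Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment kernels describe a distribution over strings by the moments of its counts. These moments are easy to compute from a weighted automaton. The inverse problem asks which collections of moments come from an automaton with non-negative weights. For a single count, the theorems of Berstel and Soittola give a complete and decidable criterion.

We prove that no decidable criterion exists for the joint moments of ten counts. It is undecidable whether a probability distribution on $\mathbb N^{10}$, given by a rational generating function, is the law of the symbol counts of a probabilistic automaton. It is also undecidable whether a rational series in ten commuting variables with non-negative integer coefficients is $\mathbb N$-rational. When an automaton exists, its size has no computable bound. The problem remains undecidable if the automaton need only reproduce the central limit of the counts.

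**Keywords:** moment kernels, weighted automata, rational series, positive realization, limit laws, undecidability

## 1. Introduction

Speech recognizers and other probabilistic systems produce distributions over strings in the form of weighted automata. To use such a distribution in a learning algorithm, one maps it to a feature vector. Cortes and Mohri (2005) observed that expected counts lose information, and introduced kernels based on higher moments of the counts. The most that this approach can retain about a list of counts is the collection of all their joint moments, that is, their joint law.

A basic question about a feature map is to describe its image. For $n$-gram kernels on strings, the pre-image problem reduces to finding an Euler circuit (Cortes, Mohri, & Weston, 2005). For distributions it is a moment problem: given the moments, is there a probabilistic automaton that has them? The generating function of the counts must be rational and have non-negative coefficients. The question is what else is needed.

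For one count the answer is classical. A rational series with non-negative coefficients has a representation with non-negative weights exactly when it is an interleaving of finitely many series, each of which is a polynomial or has a single pole of smallest modulus (Berstel, 1971; Soittola, 1976). The criterion is decidable (Koutschan, 2008), and it also describes the discrete phase-type distributions (O'Cinneide, 1990).

Much less is known in several variables. Garrabrant and Pak (2014) study multivariate $\mathbb N$-rational functions and their diagonals. Tan and To (2018) characterize certain polynomials that are spectral radii of non-negative polynomial matrices. Peralta (2026) finds an algebraic obstruction in the continuous-time problem. Lopez (2025) decides $\mathbb N$-rationality for a related class, the functions on strings that depend only on the counts and grow polynomially. To our knowledge, the existence of an effective Berstel–Soittola criterion in several variables has remained open.

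This paper shows that there is none. The result differs from two familiar kinds of undecidability. Results for weighted automata on strings (Paz, 1971; Denis & Esposito, 2008) rely on the order of the symbols, which counts discard. Non-negativity of the coefficients of a multivariate rational series is undecidable by Hilbert's tenth problem, but all our series are non-negative by construction.

The proof rests on the fact that different mixtures of sources can have the same count law. We store the run of a counter machine in the mixing weights. An algebraic identity between the sources then cancels the run from the generating function, which is therefore rational and computable. Any other representation with non-negative weights must nevertheless contain the run, and a finite automaton cannot contain an unbounded one.

Section 2 gives the necessary background. Section 3 states the main theorem and restricts the central limits of automata. Section 4 presents the construction and proves its correctness. Section 5 derives the consequences.

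## 2. Count series

### 2.1. Weighted automata

Let $\Sigma=\{0,\ldots,k-1\}$. A *weighted automaton* $A$ consists of an initial vector $\lambda$, a final vector $\rho$ and a square matrix $M_a$ for each $a\in\Sigma$. It gives the string $w=a_1\cdots a_L$ the weight $[\![A]\!](w)=\lambda^\top M_{a_1}\cdots M_{a_L}\rho$. Write $|w|_x$ for the number of occurrences of $x$ in $w$, and put $M(z)=\sum_a z_aM_a$. The *count series* of $A$ is

$$F_A(z)=\sum_{w\in\Sigma^*}[\![A]\!](w)\prod_{a\in\Sigma}z_a^{|w|_a}=\lambda^\top(I-M(z))^{-1}\rho. \tag{1}$$

For $\mathbb K=\mathbb N$, $\mathbb Q_+$ or $\mathbb R_+$, a series is *$\mathbb K$-rational* if it is the count series of an automaton with weights in $\mathbb K$. These series include the polynomials over $\mathbb K$. They are closed under sum, product, and $F\mapsto(1-F)^{-1}$ when $F(0)=0$.

A *regular distribution* is a probability distribution $[\![A]\!]$ on $\Sigma^*$ for which $A$ has non-negative weights.[1]

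### 2.2. Definable families

A *Presburger set* is a subset of $\mathbb N^j$ that is first-order definable from addition. Every such set is a finite disjoint union of sets $b_0+\mathbb Nb_1+\cdots+\mathbb Nb_r$, where the $b_i$ lie in $\mathbb N^j$ and $b_1,\ldots,b_r$ are linearly independent (Ginsburg & Spanier, 1966; Eilenberg & Schützenberger, 1969). Such a decomposition can be found by search, since Presburger arithmetic is decidable.

Call a family $(G_n)_{n\ge1}$ of polynomials in $g=(g_1,\ldots,g_d)$ *definable* if

$$G_n(g)=\sum_{(p,i):\,(n,p,i)\in\mathcal P}g^p$$

for a Presburger set $\mathcal P$ with finitely many points for each $n$. Here $i$ is a tuple of auxiliary indices.

**Proposition 1.** *Let $(G_n)$ be definable, with $\deg G_n\le Dn$ for an integer $D$. Let $w_0\ne0,w_1,\ldots,w_d$ be quadratic forms in $z$ with coefficients in $\mathbb N$. Then*

$$\sum_{n\ge1}w_0^{Dn}\,G_n(w_1/w_0,\ldots,w_d/w_0)$$

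*is $\mathbb N$-rational, and an automaton for it can be computed from a formula for $\mathcal P$.*

**Proof:** Decompose $\mathcal P$ as above. Each period $b=(n,p,i)$ has $n\ge1$, because the fibers are finite. It also satisfies $|p|\le Dn$, because arbitrarily large multiples of it can be added to the base point. Put $w(b)=w_0^{Dn-|p|}\prod_jw_j^{p_j}$. This is a polynomial over $\mathbb N$ without constant term, and $w(b+b')=w(b)w(b')$. Each piece of $\mathcal P$ thus contributes $w(b_0)\prod_{l\ge1}(1-w(b_l))^{-1}$. □

### 2.3. Polyhedral measures

A measure on a finite-dimensional real vector space is *polyhedral* if it is a finite non-negative combination of affine images of Lebesgue measures on polytopes. Point masses are allowed.

This class is closed under affine maps. It is also closed under restriction to a Boolean combination of finitely many half-spaces: the preimage of such a set in a polytope is, up to a null set, a finite union of polytopes. The support of a polyhedral measure on $\mathbb R$ has finitely many connected components.

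## 3. The moment problem

### 3.1. Definition and main result

For $m\in\mathbb N^k$, the *joint moment* of order $m$ of a regular distribution is

$$c_m^A=\sum_{w}[\![A]\!](w)\prod_a|w|_a^{m_a}. \tag{2}$$

By polarization, these numbers carry the same information as the ordinary moments of all weighted counts $\sum_a\gamma_a|w|_a$.

The *moment problem* takes as input a probability distribution on $\mathbb N^k$ with exponential tails, given by a rational generating function over $\mathbb Q$. It asks whether some regular distribution has the same joint moments.[2] A distribution with exponential tails is determined by its moments, so the problem asks whether the generating function is $\mathbb R_+$-rational.

We also consider a weaker requirement. Let $F$ have non-negative coefficients and not be a polynomial. For each degree $L$ occurring in $F$, let $N_L$ be a random exponent vector of degree $L$, chosen with probability proportional to its coefficient. We say that $F$ has the *limit law* $\mathcal L$ if, for some vector $f$, the law of $(N_L-Lf)/\sqrt L$ tends to $\mathcal L$ as $L\to\infty$ through these degrees.

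**Theorem 1.** *There is an algorithm that takes a two-counter machine and returns a rational series $F$ in ten commuting variables with the following properties.*

1. *The coefficients of $F$ are non-negative integers, those of degree $L$ sum to $O(L^{10}10^L)$, and $F$ has a limit law.*
2. *If the machine halts, then $F$ is $\mathbb N$-rational.*
3. *If a counter is unbounded during the run, then no $\mathbb R_+$-rational series has the same limit law as $F$. In particular, $F$ is not $\mathbb R_+$-rational.*

### 3.2. Limit laws of automata

The next proposition is the only place where we use the finiteness of a competing automaton. For one count, the Gaussian case is treated by Bertoni et al. (2003), and a uniform mixture of variances appears for two components in de Falco, Goldwurm, and Lonati (2004).

**Proposition 2.** *Suppose that an $\mathbb R_+$-rational series has a limit law with characteristic function $\Phi$. Then there is a polyhedral probability measure $\pi$ on the space of real quadratic forms such that*

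$$\Phi(\theta)=\int e^{-b(\theta)}\,d\pi(b). \tag{3}$$

**Proof:** Let $F=F_A$, where $A$ has non-negative weights and every state lies on a successful path. Let $1/r>0$ be the spectral radius of $M(\mathbf 1)$. Classify paths by the strongly connected components they visit and the states at which they enter and leave them. This writes $F$ as a finite sum. Each term is a monomial with a positive coefficient, multiplied by entries of matrices $(I-M_C(z))^{-1}$ for components $C$.

If $M_C(r\mathbf 1)$ has spectral radius less than 1, these entries are holomorphic and positive at $r\mathbf 1$. Otherwise, by the Perron–Frobenius theorem, 1 is a simple eigenvalue with a positive spectral projector. It extends to a holomorphic eigenvalue $\Lambda_C(z)$, homogeneous of degree one. Hence, for $z$ near $r\mathbf 1$ with all $|z_a|<r$,

$$F(z)=\sum_j\frac{h_j(z)}{\prod_{C\in\mathcal C_j}(1-\Lambda_C(z))},\qquad h_j(r\mathbf 1)>0, \tag{4}$$

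where the $h_j$ are holomorphic. Let $m=\max_j|\mathcal C_j|\ge1$. For the terms with $|\mathcal C_j|=m$, let $\pi_j$ be the numbers $h_j(r\mathbf 1)$ normalized to sum to one.

For $s>0$, choose an exponent vector with probability proportional to its term in $F(re^{-s}\mathbf 1)$, and let $L_s$ be its degree. By (4), $\mathbb E\,e^{-usL_s}\to(1+u)^{-m}$ as $s\to0$, for each $u\ge0$. Thus $sL_s$ converges in law to a Gamma variable $\Gamma$ of shape $m$.

Put $\theta'_a=\theta_a-\langle f,\theta\rangle$. The characteristic functions of $(N_L-Lf)/\sqrt L$ converge to $\Phi$ uniformly on compact sets. Conditioning on $L_s$ therefore gives

$$\frac{F(re^{-s}e^{i\sqrt s\,\theta'})}{F(re^{-s}\mathbf 1)}\longrightarrow\mathbb E\,\Phi(\sqrt\Gamma\,\theta).$$

On the other hand,

$$\log\Lambda_C(re^{i\theta'})=i\,l_C(\theta)-b_C(\theta)+O(|\theta|^3),$$

where $l_C$ is a real linear form and $b_C$ a real quadratic form. We have $b_C\ge0$, since $|\Lambda_C(re^{i\theta'})|\le1$. Substituting in (4), we obtain

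$$\mathbb E\,\Phi(\sqrt\Gamma\,\theta)=\sum_{j:|\mathcal C_j|=m}\pi_j\prod_{C\in\mathcal C_j}\frac{\mathbb 1[l_C(\theta)=0]}{1+b_C(\theta)}. \tag{5}$$

Let $\theta\to0$ along a line contained in none of the kernels of the non-zero forms $l_C$. The left side tends to 1, so every $l_C$ occurring in (5) is identically zero.

A vector of $m$ independent standard exponential variables has the law of $\Gamma\Delta$, where $\Delta$ is uniform on the simplex and independent of $\Gamma$. The $j$-th product in (5) is therefore $\mathbb E\exp(-\Gamma\sum_C\Delta_Cb_C(\theta))$. Let $\pi$ be the mixture, with weights $\pi_j$, of the laws of $\sum_{C\in\mathcal C_j}\Delta_Cb_C$. This measure is polyhedral.

Fix $\theta$, and let $\psi(u)$ be the difference of the two sides of (3) at $\sqrt u\,\theta$. The function $\psi$ is bounded and continuous, and (5) gives $\mathbb E\,\psi(v\Gamma)=0$ for all $v>0$. So the Laplace transform of $u^{m-1}\psi(u)$ vanishes, and $\psi(1)=0$. □

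## 4. Construction

This section proves Theorem 1. We first encode the run of a machine as a set of edges with known endpoints. We then build a series that depends on these edges only through their endpoints.

### 4.1. From machines to edges

A *two-counter machine* has states $0,\ldots,\ell-1$. Its instruction depends on the state $q$ and on which counters are zero. The instruction either halts, or moves to a state $q'$ and adds $d_1,d_2\in\{-1,0,1\}$ to the counters. A zero counter is never decremented. The run starts in state 0 with both counters zero. After adding a state if necessary, no instruction enters state 0.

For $n\ge1$, define

$$\Omega_n=\{0,\ldots,n-1\}^2\times\{0,\ldots,\ell n-1\},$$
$$S_n=\{x\in\Omega_n:\ x_1,x_2\ge2n/3,\ x_3<n\}.$$

We define a partial map $T_n$ from $\Omega_n$ to itself.[3] Write $x_3=qn+r$ with $0\le r<n$. Read $q$ as the state, and regard counter $j$ as zero when $2x_j\ge n$. This determines an instruction.

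Let $K=16\ell$. Let $\kappa(x)\in\{0,\ldots,K-1\}$ encode $q$, the outcomes of the two zero tests, and the parities of $x_1$ and $x_2$. If the instruction does not halt and $Kr+\kappa(x)<n$, put

$$T_n(x)=\big(\lfloor2^{-d_1}x_1\rfloor,\ \lfloor2^{-d_2}x_2\rfloor,\ q'n+Kr+\kappa(x)\big). \tag{6}$$

Otherwise $T_n(x)$ is undefined. The graph of this map, with $n$ as an additional coordinate, is a Presburger set.

Each $x\in\Omega_n$ has two labeled edges. Its *staying edge* is $(x,x)$. Its *moving edge* is $(x,T_n(x))$, or $(x,0)$ if $T_n(x)$ is undefined. Let $E_n$ be the collection of all these edges.

Let $O_n$ be the set of points reachable from $S_n$ by zero or more applications of $T_n$. Select the moving edge of each point of $O_n$ and the staying edge of every other point. Let $E_n^*$ be the collection of selected edges.

**Proposition 3.** *The first endpoints of $E_n^*$ list each point of $\Omega_n$ once. The second endpoints list each point of $\Omega_n\setminus S_n$ once, together with $|S_n|$ further copies of $0$. If the machine halts, then $\{(n,x):x\in O_n\}$ is a Presburger set.*

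**Proof:** From $T_n(x)$ we recover $r$ and $\kappa(x)$, then the instruction and the parities, and then $x$. So $T_n$ is injective. Its image avoids $S_n$, because state 0 is never entered. It therefore maps the points of $O_n$ at which it is defined bijectively onto $O_n\setminus S_n$, and it is undefined at exactly $|S_n|$ points of $O_n$. This proves the statements about endpoints.

Suppose the machine halts after $H$ steps, and let $n\ge6\cdot2^H$ and $x\in S_n$. We claim that, for $i\le H$ and whenever $T_n^i(x)$ is defined, this point carries the state of the machine at time $i$ and

$$2^{-c_j}x_j-2^i\le(T_n^i(x))_j\le2^{-c_j}x_j\qquad(j=1,2),$$

where $c_j$ is the value of counter $j$ at time $i$. These bounds make the coordinate at least $n/2$ when $c_j=0$, and less than $n/2$ otherwise. The next instruction is thus the correct one, and (6) gives the claim for $i+1$.

Hence $T_n^{H+1}$ is undefined on $S_n$, and $O_n=\bigcup_{i\le H}T_n^i(S_n)$. This is a Presburger description. The smaller values of $n$ contribute a finite set. □

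We now pass to the scaling limit. Let $\Omega=[0,1)^2\times[0,\ell)$ and $S=[2/3,1)^2\times[0,1)$. For $x\in\Omega$, write $x_3=q+r$ with $q$ an integer and $0\le r<1$, and regard counter $j$ as zero when $x_j\ge1/2$. If the instruction does not halt and $Kr<1$, put

$$T(x)=(2^{-d_1}x_1,\ 2^{-d_2}x_2,\ q'+Kr).$$

Except at $O(n^2)$ points of $\Omega_n$, either both $T_n(x)$ and $T(x/n)$ are undefined, or both are defined and

$$T_n(x)/n=T(x/n)+O(1/n). \tag{7}$$

Let $\bar T$ extend $T$ by the value 0, and let $\mathrm{Leb}_\Omega$ denote Lebesgue measure on $\Omega$. The measures $n^{-3}\sum_{(x,y)\in E_n}\delta_{(x/n,\,y/n)}$ then converge weakly to

$$\Theta=(\mathrm{id},\mathrm{id})_*\mathrm{Leb}_\Omega+(\mathrm{id},\bar T)_*\mathrm{Leb}_\Omega.$$

**Proposition 4.** *Suppose that some polyhedral measure $\nu\le\Theta$ has first marginal $\mathrm{Leb}_\Omega$ and second marginal $\mathrm{Leb}_{\Omega\setminus S}+\frac19\delta_0$. Then both counters are bounded during the run.*

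**Proof:** Let $\omega$ be the first marginal of the restriction of $\nu$ to $\{x\ne y\}$. It is polyhedral. Since $\nu\le\Theta$, we have $\omega\le\mathrm{Leb}_\Omega$, and the second marginal of this restriction is $\bar T_*\omega$. The part of $\nu$ on the diagonal has equal marginals. Therefore

$$\omega-\bar T_*\omega=\mathrm{Leb}_S-\tfrac19\delta_0.$$

Taking absolutely continuous parts gives $\omega=\mathrm{Leb}_S+T_*\omega$. The domain of $T^i$ has volume at most $\ell K^{-i}$, so the mass of $T_*^i\omega$ tends to zero. Iteration yields

$$\omega=\sum_{i\ge0}T_*^i\,\mathrm{Leb}_S.$$

If the configuration at time $i$ is $(q,c_1,c_2)$, then $T^i$ maps the part of $S$ with $x_3<K^{-i}$ affinely onto

$$2^{-c_1}[2/3,1)\times2^{-c_2}[2/3,1)\times[q,q+1),$$

and it is undefined on the rest of $S$. For $j=1,2$, the support of the $j$-th coordinate marginal of $\omega$ is thus the closure of $\bigcup_c2^{-c}[2/3,1]$, where $c$ ranges over the values taken by counter $j$. These intervals are separated by gaps. The marginal is polyhedral, so there are finitely many of them. □

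### 4.2. From edges to a rational series

Let $\sigma=z_0+\cdots+z_9$. Name the nine differences $z_a-z_0$, $1\le a\le9$, as

$$\tau,\quad\xi_1,\xi_2,\xi_3,\quad\eta_1,\eta_2,\eta_3,\quad\zeta,\zeta'.$$

We use fifteen auxiliary variables $g_j$, each associated with a quadratic form $\varphi_j$. In the table, $i=1,2,3$.

| $g_j$ | $t$ | $u_i$ | $v_i$ | $\alpha$ | $\beta$ | $c_i$ | $c_{3+i}$ |
|---|---|---|---|---|---|---|---|
| $\varphi_j$ | $\tau^2$ | $\tau\xi_i$ | $\tau\eta_i$ | $\tau\zeta$ | $\tau\zeta'$ | $\xi_i\zeta'$ | $\eta_i\zeta$ |

Each form $\sigma^2+\varphi_j$ has non-negative integer coefficients in $z$, and can be viewed as a source of bigrams. Write $\equiv$ for equality after the substitution $g_j=1+\varphi_j/\sigma^2$. The table gives

$$(u_i-1)(\beta-1)\equiv(t-1)(c_i-1),\qquad(v_i-1)(\alpha-1)\equiv(t-1)(c_{3+i}-1). \tag{8}$$

Write $[t]_n=1+t+\cdots+t^{n-1}$, with $[t]_0=0$. For fixed $n$, put

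$$W=[t]_n\prod_{l=1}^6[c_l]_n,\qquad W_j=(t-1)(c_j-1)W=(t^n-1)(c_j^n-1)\prod_{l\ne j}[c_l]_n.$$

For an edge $e=(x,y)\in E_n$, put $U=u^x$, $V=v^y$, $a=\alpha^n$ and $b=\beta^n$. Let

$$U_i=u_1^{x_1}\cdots u_{i-1}^{x_{i-1}}[u_i]_{x_i},$$

so that $U-1=\sum_i(u_i-1)U_i$. Define $V_i$ from $v$ and $y$ in the same way. Consider the polynomial

$$R_e=Va\,[\beta]_n\sum_{i=1}^3U_iW_i+(U+b-1)[\alpha]_n\sum_{i=1}^3V_iW_{3+i}. \tag{9}$$

By (8),

$$R_e\equiv W\big\{Va(U-1)(b-1)+(U+b-1)(V-1)(a-1)\big\}.$$

Expanding the products shows that

$$WUV(ab-1)-R_e\equiv W\big\{U(a-1)+V(b-1)+(a-1)(b-1)\big\}. \tag{10}$$

No term on the right side involves both endpoints of the edge.

Multiply out (9) without cancelling terms, and collect them by sign as $R_e=R_e^+-R_e^-$. Each of $R_e^\pm$ is a sum of $O(n^7)$ monomials, and *the exponent of $t$ in each of them is $0$ or $n$*. Define

$$G_n=\sum_{e\in E_n^*}\big(WUVab+R_e^-\big)+\sum_{e\in E_n\setminus E_n^*}\big(WUV+R_e^+\big). \tag{11}$$

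All monomials in (9) and (11) have degree at most $Dn$, where $D=2\ell+13$. The series of Theorem 1 is

$$F(z)=\sum_{n\ge1}\sigma^{2Dn}\,G_n\big(1+\varphi/\sigma^2\big). \tag{12}$$

**Proposition 5.** *The series $F$ has non-negative integer coefficients, and those of degree $L$ sum to $O(L^{10}10^L)$. It is rational and can be computed from the machine. If the machine halts, it is $\mathbb N$-rational.*

**Proof:** A monomial $g^p$ of $G_n$ contributes $\sigma^{2(Dn-|p|)}\prod_j(\sigma^2+\varphi_j)^{p_j}$ to $F$. This is a form of degree $2Dn$ over $\mathbb N$, with value $10^{2Dn}$ at $\mathbf 1$. Since $G_n$ is a sum of $O(n^{10})$ monomials, the first statement follows.

By (10) and Proposition 3, we have $G_n\equiv H_n$, where

$$
\begin{aligned}
H_n={}&\sum_{e\in E_n}\big(WUV+R_e^+\big)+W(a-1)\sum_{x\in\Omega_n}u^x\\
&+W(b-1)\Big(\sum_{y\in\Omega_n\setminus S_n}v^y+|S_n|\Big)+W(a-1)(b-1)\,|\Omega_n|.
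\end{aligned}\tag{13}
$$

This expression does not involve the selected edges. It is a signed combination of a fixed number of sums. Each sum ranges over an edge or a point, and over seven further indices arising from the brackets $[\,\cdot\,]$. The bounds on the indices and the resulting exponents are linear in $n$, the endpoints and the indices.

Hence $(H_n)$ is the difference of two definable families of degree at most $Dn$, whose formulas can be written down from the machine. Proposition 1, with $w_0=\sigma^2$ and $w_j=\sigma^2+\varphi_j$, computes $F$ as the difference of two $\mathbb N$-rational series.

If the machine halts, membership in $E_n^*$ is a Presburger condition by Proposition 3. Then $(G_n)$ is itself definable by (11), and Proposition 1 shows that $F$ is $\mathbb N$-rational. □

### 4.3. The limit law

Associate with $G_n$ the measure $\mu_n$ that places mass $n^{-10}$ at the quadratic form $\frac1n\sum_jp_j\varphi_j$ for each monomial $g^p$, counted with multiplicity. These measures are supported in a fixed compact set. Their masses are bounded and at least $2\ell$. Fix a weak limit $\mu$ of a subsequence, and denote its mass by $|\mu|$.

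**Proposition 6.** *The series $F$ has a limit law. For $\sum_a\theta_a=0$, its characteristic function is*

$$\Phi(\theta)=\frac{e^{-|\theta|^2/20}}{|\mu|}\int e^{-Q(\theta)/(200D)}\,d\mu(Q). \tag{14}$$

**Proof:** The degrees occurring in $F$ are $L=2Dn$. Take $f=\mathbf 1/10$. The coordinates of $N_L-Lf$ sum to zero, so it suffices to consider $\theta$ with zero sum. For $z=e^{i\theta/\sqrt L}$, the characteristic function of $(N_L-Lf)/\sqrt L$ at $\theta$ is

$$\Big(\frac{\sigma(z)}{10}\Big)^{L}\;\frac{G_n\big(1+\varphi(z)/\sigma(z)^2\big)}{G_n(\mathbf 1)}.$$

The first factor tends to $e^{-|\theta|^2/20}$. Each $\varphi_j$ depends only on differences of coordinates, so

$$\varphi_j(z)/\sigma(z)^2=-\varphi_j(\theta)/(100L)+O(L^{-3/2}).$$

It follows that

$$n^{-10}G_n\big(1+\varphi(z)/\sigma(z)^2\big)=\int e^{-Q(\theta)/(200D)}\,d\mu_n(Q)+o(1). \tag{15}$$

This gives (14) along the chosen subsequence.

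The left side of (15) is unchanged when $G_n$ is replaced by $H_n$. The same estimate holds with the signed measure associated with $H_n$, whose total variation is bounded. By (7) and (13), the integral against that measure is, up to $o(1)$, a fixed combination of ten-dimensional Riemann sums of continuous functions over polytopes. It therefore converges along all $n$. The limit (14) is continuous, and Lévy's continuity theorem completes the proof. □

### 4.4. Recovering the run

The limit law does not determine the mixing measure $\mu$. It does determine four of its marginals, and these suffice.[4]

**Proposition 7.** *If some $\mathbb R_+$-rational series has the same limit law as $F$, then both counters are bounded during the run.*

**Proof:** Take $\pi$ from Proposition 2, and restrict all quadratic forms to the hyperplane $\sum_a\theta_a=0$. The nine differences $(\tau,\xi,\eta,\zeta,\zeta')$ are coordinates on this hyperplane. Let $\mu'$ be the image of $|\mu|\,\pi$ under the affine map

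$$b\mapsto200D\,\big(b-|\theta|^2/20\big).$$

It is polyhedral. Compare (3) and (14) at $\sqrt u\,\theta$ for all $u\ge0$. By uniqueness of Laplace transforms,

$$Q(\theta)\text{ has the same law under }\mu\text{ and }\mu',\text{ for every }\theta. \tag{16}$$

For a quadratic form $Q$, let $Z,X_i,Y_i,J,J'$ be its coefficients of $\tau^2,\tau\xi_i,\tau\eta_i,\tau\zeta,\tau\zeta'$ respectively. With $\tau=1$ and $w=(\xi,\eta,\zeta,\zeta')$,

$$Q(1,w)=Z+\langle(X,Y,J,J'),w\rangle+Q(0,w).$$

Let $\mathcal V$ be any of the four coordinate subspaces on which only $(\xi,\eta)$, only $(\xi,\zeta)$, only $(\eta,\zeta')$, or only $(\zeta,\zeta')$ may be non-zero. The forms $\xi_i\zeta'$ and $\eta_i\zeta$ vanish on $\mathcal V$. So, for $w\in\mathcal V$ and $Q$ in the support of $\mu$, we have $Q(0,w)=0$ and $|Q(1,w)|\le C(1+|w|)$ for a constant $C$.

By (16), the same bound holds on the support of $\mu'$. Replacing $w$ by large multiples of itself shows that $Q(0,w)=0$ there too. Thus $Z+\langle(X,Y,J,J'),w\rangle$ has the same law under both measures for all $w\in\mathcal V$. The multiples of the vectors $(1,w)$ are dense in $\mathbb R\times\mathcal V$. By uniqueness of Fourier transforms, $\mu$ and $\mu'$ have the same marginal on each of

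$$(Z,X,Y),\qquad(Z,X,J),\qquad(Z,Y,J'),\qquad(Z,J,J'). \tag{17}$$

Now restrict both measures to $\{0<Z<1\}$. The four marginals still agree, since each includes $Z$.

We compute these marginals for $\mu$. For a monomial of $G_n$, the values $Z,X,Y,J,J'$ are the exponents of $t,u,v,\alpha,\beta$ divided by $n$. The terms $R_e^\pm$ contribute only to the closed set $Z\in\{0,1\}$, so the restriction removes their limit. In the other terms of (11), $Z$ is independent of $(X,Y,J,J')$ and asymptotically uniform on $[0,1]$, so the restriction removes none of their limit. In those terms, $(X,Y)$ is the scaled edge, and $J=J'$ is 1 if the edge is selected and 0 otherwise.

By Proposition 3, the restriction of $\mu$ has the following properties:

- the marginal of $(X,Y)$ is $\Theta$;
- on $\{J=1\}$, the marginal of $X$ is $\mathrm{Leb}_\Omega$;
- on $\{J'=1\}$, the marginal of $Y$ is $\mathrm{Leb}_{\Omega\setminus S}+\frac19\delta_0$;
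- $J=J'$ almost everywhere.

Each property concerns a single marginal in (17), so it also holds for the restriction of $\mu'$. Let $\nu$ be the image under $(X,Y)$ of $\mu'$ restricted to $\{0<Z<1,\ J=1\}$. It is polyhedral and satisfies the hypotheses of Proposition 4. □

Propositions 5, 6 and 7 together prove Theorem 1.

## 5. Applications

Halting is undecidable for two-counter machines (Minsky, 1967). It remains so for machines that either halt or have an unbounded counter. To see this, add a counter that records the number of steps, and then apply Minsky's simulation by two counters.

### 5.1. Rational series

**Corollary 1.** *Let $k\ge10$, and let $\mathbb K$ be $\mathbb N$, $\mathbb Q_+$ or $\mathbb R_+$. It is undecidable whether a rational series in $k$ commuting variables, promised to have non-negative integer coefficients, is $\mathbb K$-rational. When it is, the size of its smallest automaton over $\mathbb K$ is bounded by no computable function of the input length.*

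**Proof:** Undecidability follows from Theorem 1; additional variables are left unused.

For the second statement, let $F=P/Q$ and fix a number of states. An automaton of that size with non-negative real weights represents $F$ exactly when

$$Q\,\lambda^\top\operatorname{adj}(I-M(z))\,\rho=P\det(I-M(z)).$$

Comparing coefficients gives a finite polynomial system in the weights. Its solvability in non-negative reals is decidable by Tarski's theorem. A computable bound on the size would therefore decide halting for the machines above. □

### 5.2. Moments of counts

**Corollary 2.** *The moment problem is undecidable over an alphabet of ten symbols. It remains undecidable if the regular distribution is only required to have the same limit law as the input.*

**Proof:** By Theorem 1, $F(z/20)/F(\mathbf 1/20)$ is a computable rational probability generating function with exponential tails. The rescaling does not change the laws of the vectors $N_L$. If the machine halts, the series is represented by an automaton with non-negative rational weights. If a counter is unbounded, no regular distribution has its limit law. □

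The same conclusion about moments holds for longer patterns, and then a smaller alphabet suffices.

**Corollary 3.** *Fix ten distinct $n$-grams $x_0,\ldots,x_9$ that avoid some symbol $\#$ of the alphabet. It is undecidable whether an input of the moment problem has the same joint moments as $(|w|_{x_0},\ldots,|w|_{x_9})$ under some regular distribution. In particular, this holds for 4-grams over three symbols.*

**Proof:** Given a regular distribution over ten symbols, replace each symbol $a$ by $x_a\#$. The result is regular, and its count of $x_a$ is the former count of $a$.

Conversely, take a regular distribution over the given alphabet, and let its states remember the last $n-1$ symbols. Relabel a transition by $a$ if it completes $x_a$, and by the empty string otherwise. Since the total weight is finite, the empty transitions can be removed while keeping all weights non-negative. The two problems thus have the same positive instances, and Corollary 2 applies. □

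## 6. Conclusion

The joint moments of the counts of a regular distribution are computable, but the set of collections that arise in this way is undecidable. Consequently, the Berstel–Soittola theorem has no effective extension to ten variables, whether stated in terms of poles, residues or any other computable data.

The result concerns exact moments and exact limit laws. It does not rule out approximation algorithms, or criteria for special classes of series. We leave open the moment problem for two to nine counts.

## Notes

1. After useless states are removed, such an automaton can be rescaled state by state into a probabilistic automaton defining the same distribution.
2. The unigram kernels of Cortes and Mohri (2005) use the moments of each count separately. The corresponding problem is decidable: apply the one-variable criterion to each symbol and concatenate the resulting automata. The difficulty comes from the dependence between counts.
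3. Storing counters as powers of two in a piecewise affine map is a standard device; see Koiran, Cosnard, and Garzon (1994) for such simulations. Recording the history to make a computation injective follows Bennett (1973).
4. The four marginals form a cycle. The role of cycles in the extension of marginals goes back to Vorob'ev (1962).
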